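# A Short Proof That Quasi-Classical Learning-to-Communicate Has Strategy-Independent Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning-to-communicate (LTC), agents with partial observations choose both how to act and what to share. Liu, You, and Zhang showed that, under three structural assumptions, a quasi-classical LTC problem can be converted without loss of optimality into a Dec-POMDP with strategy-independent common-information-based beliefs (SI-CIBs). We give a short, self-contained proof of this theorem under the same assumptions. The proof uses quasi-classicality once, between consecutive timesteps of the baseline protocol. This identifies the converted problem explicitly: it is the original one with every state-relevant action announced after one step. Strategy independence then follows from one application of Bayes' rule, which also gives a formula for the belief over the whole state and observation history.

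## I. Introduction

Learning-to-communicate was introduced in multi-agent reinforcement learning as a way to cope with partial observability [9, 10]. Liu, You, and Zhang [1, 2] formalized it in decentralized partially observable Markov decision processes (Dec-POMDPs) and studied it through information structures (ISs). Their central theorem turns a quasi-classical (QC) LTC problem $\mathcal L$ into a Dec-POMDP $\mathcal D'_{\mathcal L}$ that has SI-CIBs and whose best-in-class strategies solve $\mathcal L$. Their planning and learning guarantees come from applying the methods of [4] to $\mathcal D'_{\mathcal L}$.

The proof in [1] follows the IS through three successive models. It shows that QC survives additional sharing, that an expansion makes the IS strictly quasi-classical (sQC), and that the sQC model has SI-CIBs. It then transfers the conclusion to a refined model. We prove the theorem without these intermediate results.

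**Contributions.** (i) We show directly from the baseline protocol that the input of every state-relevant action is commonly known one step later (Lemma IV.2). No influence relation has to be examined after additional sharing, after expansion, or across more than one timestep. (ii) We deduce both parts of the theorem from this lemma (Theorem IV.1). The belief calculation has no case distinction or induction, and does not use sQC. (iii) We recover the implication from sQC to SI-CIBs for Dec-POMDPs as a special case (Corollary V.1).

Our subject is this structural theorem. We do not revisit the hardness results or the subsequent complexity analysis of [1].

### I-A Related Work

**Information structures in LTC.** The model, assumptions, construction, and theorem are from [1], and we follow the statement in [2]. The idea behind Lemma IV.2 is also from [1]: non-degenerate emissions make a state-relevant action noticeable to another agent, so that QC applies. Our point is that using this idea once, in the baseline problem, replaces the chain of results above. The linear-quadratic sequel [3] again proceeds through preservation of nestedness and a strictly nested expansion. Recomputing actions from nested information goes back to Ho and Chu [7], and is also how [1] translates strategies back to $\mathcal L$.

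**Strategy-independent beliefs.** The SI-CIB condition is due to Nayyar, Gupta, Langbort, and Başar [5], who verified it for one-step delayed sharing and several other patterns. Cancelling the strategy factors in Bayes' rule is the classical reason why a centralized filter does not depend on the policy [8]. We use the same cancellation. None of these works is needed as a black box.

## II. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_{1:h}=(x_1,\dots,x_h)$. Omitting an agent index gives the joint variable, and quantities at time $0$ are empty. Information consists of labelled entries, such as $o_{i,t}$ together with its value. Set operations act on these entries.

### II-A Learning-to-Communicate Formulation

There are $n>1$ agents and $H$ timesteps, and all state, observation, and action spaces are finite. The initial state is $s_1\sim\mu_1$. Timestep $h$ proceeds as follows.

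1. The observation $o_h\sim\mathbb O_h(\cdot\mid s_h)$ is drawn, and the baseline protocol shares $z_h^b$.
2. Each agent $i$ chooses a communication action $m_{i,h}$ and shares $z^a_{i,h}$. The team pays $\kappa_h=\mathcal K_h(z_h^a)$.
3. Each agent chooses a control action $a_{i,h}$. The team earns $r_h=\mathcal R_h(s_h,a_h)$, and $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$.

The common information before and after additional sharing is the record
$$c_{h^-}=(z_1^b,z_1^a,\dots,z_{h-1}^b,z_{h-1}^a,z_h^b),\qquad c_{h^+}=(c_{h^-},z_h^a).$$
Agent $i$ also holds private information $p_{i,h^\pm}$, so she has $\tau_{i,h^\pm}=(c_{h^\pm},p_{i,h^\pm})$ in total.

**Assumption II.1** (Evolution of information).

- (a) $z_h^b=\chi_h(p_{(h-1)^+},a_{h-1},o_h)$ and $p_{i,h^-}=\xi_{i,h}(p_{i,(h-1)^+},a_{i,h-1},o_{i,h})$. The maps $\chi_h$ and $\xi_{i,h}$ are fixed: each keeps the input entries whose labels are on a predetermined list.
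- (b) $z_{i,h}^a=\phi_{i,h}(p_{i,h^-},m_{i,h})$ consists of $m_{i,h}$ and some entries of $p_{i,h^-}$. This selection may depend on realized values. Afterwards, $p_{i,h^+}=p_{i,h^-}\setminus z^a_{i,h}$.
- (c) $o_{i,h}\in\tau_{i,h^-}\subseteq\tau_{i,h^+}\subseteq\tau_{i,(h+1)^-}$.

A strategy $g$ consists of maps $m_{i,h}=g^m_{i,h}(\tau_{i,h^-})$ and $a_{i,h}=g^a_{i,h}(\tau_{i,h^+})$. The team maximizes $J_{\mathcal L}(g)=\mathbb E^g\sum_h(r_h-\kappa_h)$.

### II-B Information Structures of LTC

A *trajectory* is a sequence $(s_h,o_h,m_h,a_h)_{h\in[H]}$ whose initial state, emissions, and transitions have positive probability. Its actions are arbitrary. We write $X\preceq Y$ if there is one function $f$ with $X=f(Y)$ on all trajectories. This is the relation $\sigma(X)\subseteq\sigma(Y)$, and it involves no strategy.

Switching off additional sharing gives the *induced Dec-POMDP*. Let $c_h^0$, $p_{i,h}^0$, and $\tau_{i,h}^0$ be its information, computed from the same observations and control actions. These collections have fixed sets of labels, and $o_{i,h}\in\tau^0_{i,h}$.

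The maps $\chi_h$ and $\xi_{i,h}$ commute with deleting entries. By induction on $h$, the collections $z_h^b$ and $p_{i,h^-}$ are therefore their induced counterparts with the entries of $z^a_{1:h-1}$ deleted. The deleted entries are already common, so
$$p_{i,h^+}=p^0_{i,h}\setminus z^a_{1:h},\qquad c_h^0\subseteq c_{h^-}.\tag{II.1}$$

The other standing assumption of [1] is that anything shared is shared with everyone. We need it only for the baseline protocol.

**Assumption II.2** (Sharing is public). Let $i\ne j$, $t<h$, and $y\in\{o_{i,t},a_{i,t}\}$. If $y\preceq\tau^0_{j,h}$, then $y\preceq c_h^0$.

As in the intrinsic model [6], treat each pair $(i,t)$ as a separate agent, and realize the kernels as $s_{t+1}=F_t(s_t,a_t,w_t)$ and $o_t=G_t(s_t,v_t)$ with independent noises. For $t<h$, agent $(i,t)$ *influences* $(j,h)$ if changing $a_{i,t}$ alone changes an entry of $\tau^0_{j,h}$, for some state at time $t$ and some values of the noises and the other actions. Appendix C discusses this convention.

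**Definition II.3** (QC and sQC). $\mathcal L$ is *QC* if $\tau^0_{i,t}\preceq\tau^0_{j,h}$ whenever $(i,t)$ influences $(j,h)$, directly or through other agents. It is *sQC* if also $a_{i,t}\preceq\tau^0_{j,h}$ for these pairs.

Assumptions II.1 and II.2 hold throughout.

## III. Structural Assumptions

Call $a_{i,h}$ *useful* if it influences the state. This means that $\mathbb T_h(\cdot\mid s,a)\ne\mathbb T_h(\cdot\mid s,a')$ for some $s$ and some $a,a'$ differing only in coordinate $i$. Put
$$U_h=\{i: a_{i,h}\text{ is useful}\},\qquad u_h=(a_{i,h})_{i\in U_h}.$$
Changing the other coordinates one at a time leaves $\mathbb T_h$ unchanged, so we may write $\mathbb T_h(\cdot\mid s_h,u_h)$.

The following are Assumptions 1–3 of [2], numbered III.4, III.5, and III.7 in [1].

**Assumption III.1** (Communication uses common information). Strategies of $\mathcal L$ are restricted to those with $m_{i,h}=g^m_{i,h}(c_{h^-})$.

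**Assumption III.2** (Useless actions are discarded). If $i\notin U_h$, then $a_{i,h}$ is not an entry of any agent's later information.

**Assumption III.3** (Non-degenerate emissions). For all $i$ and $h$, the map $b\mapsto\mathbb O_{-i,h}^\top b$ is injective on state distributions. Here $\mathbb O_{-i,h}$ is the joint emission of the agents other than $i$.

## IV. Reducing QC LTC Problems to Dec-POMDPs with SI-CIBs

We recall the construction and then state the results. Their proofs are in Appendix A.

### IV-A Reformulation, Expansion, and Refinement

**Step A (Reformulation).** Split timestep $h$ into two steps, both with state $\bar s_{2h-1}=\bar s_{2h}=s_h$. Step $2h-1$ has common information $\tilde c_{2h-1}=c_{h^-}$, no private information, action $m_h$, and reward $-\kappa_h$. Step $2h$ has common information $\tilde c_{2h}=c_{h^+}$, private information $p_{h^+}$, action $a_h$, and reward $r_h$.

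**Step B (Expansion).** Announce each past action that influences the state and whose input is commonly known:
$$\bar c_k=\tilde c_k\cup\{a_{i,t}: 2t<k,\ i\in U_t,\ \tau_{i,t^+}\preceq\tilde c_k\}.\tag{IV.1}$$

**Step C (Refinement).** Restore the private information at odd steps, so that $\bar p_{2h-1}=p_{h^-}$ and $\bar p_{2h}=p_{h^+}$.

The result is $\mathcal D'_{\mathcal L}$. Its strategy class $\bar{\mathcal G}$ consists of those $\bar g$ for which $\bar g_{i,2h-1}$ reads only $\bar c_{2h-1}$, and $\bar g_{i,2h}$ reads $(\bar c_{2h},\bar p_{i,2h})$. One may also delete the announced actions from $\bar p_k$. This changes neither what an agent knows nor the proofs below.

### IV-B Strategy Independence and Optimality

**Theorem IV.1** (Liu, You, and Zhang [1, 2]). Let $\mathcal L$ be a QC LTC problem satisfying Assumptions III.1–III.3.

(i) $\mathcal D'_{\mathcal L}$ has SI-CIBs. That is, for every $k\in[2H]$ and all $\bar g,\bar g'\in\bar{\mathcal G}$ under which $\bar c_k=c$ has positive probability,
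$$\mathbb P(\bar s_k,\bar p_k\mid \bar c_k=c,\ \bar g_{1:k-1})=\mathbb P(\bar s_k,\bar p_k\mid \bar c_k=c,\ \bar g'_{1:k-1}).$$

(ii) Every $\bar g\in\bar{\mathcal G}$ translates explicitly into a strategy $g$ of $\mathcal L$ with $J_{\mathcal L}(g)=J_{\mathcal D'_{\mathcal L}}(\bar g)$. For every $\epsilon\ge0$, if $\bar g$ is $\epsilon$-optimal in $\bar{\mathcal G}$, then $g$ is $\epsilon$-optimal for $\mathcal L$.

The proof rests on the fact that the last condition in (IV.1) always holds.

**Lemma IV.2** (One-step disclosure). Under the hypotheses of Theorem IV.1, $\tau_{i,t^+}\preceq c_{(t+1)^-}$ for all $t<H$ and $i\in U_t$. Consequently, up to repeated entries,
$$\bar c_{2h-1}=(c_{h^-},u_{1:h-1}),\qquad \bar c_{2h}=(c_{h^+},u_{1:h-1}).\tag{IV.2}$$

Thus $\bar c_k$ reveals both the input and the output of every earlier communication decision and useful control decision. A strategy can make a value of $\bar c_k$ impossible, but it cannot favor one history over another when both produce that value. This gives (i). For (ii), the agents can compute the announced actions themselves, because they know the inputs.

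## V. Extension to Dec-POMDPs

A Dec-POMDP with information sharing is an LTC problem in which each agent has a single communication action and shares no additional private entries. This yields the following implication from [1, Theorem V.1], proved in Appendix B.

**Corollary V.1.** An sQC Dec-POMDP satisfying Assumptions II.1, II.2, III.2, and III.3 has SI-CIBs.

## VI. Concluding Remarks

Under the assumptions of [1], quasi-classicality forces one-step delayed sharing on every agent who can move the state. QC and non-degeneracy enter the proof only through this fact. Theorem IV.1 therefore remains true if these two hypotheses are replaced by the conclusion of Lemma IV.2, which can often be read directly from a sharing protocol.

## A. Deferred Details of §IV

### A-A Proof of Lemma IV.2

Since $i\in U_t$, there are a state and a joint action at which changing $a_{i,t}$ changes the law of $s_{t+1}$. By Assumption III.3, this also changes the law of $o_{-i,t+1}$. Hence, for some values of the noises, it changes $o_{j,t+1}$ for some $j\ne i$. So $(i,t)$ influences $(j,t+1)$, and QC gives $p^0_{i,t}\preceq\tau^0_{j,t+1}$.

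The entries of $p^0_{i,t}$ are observations and actions of agent $i$ from times at most $t$. Assumption II.2 and (II.1) therefore give
$$p^0_{i,t}\preceq c^0_{t+1}\preceq c_{(t+1)^-}.$$
The record $c_{(t+1)^-}$ also contains $c_{t^+}$ and $z^a_{1:t}$. It thus determines $\tau_{i,t^+}=(c_{t^+},\,p^0_{i,t}\setminus z^a_{1:t})$.

Finally, $c_{(t+1)^-}\preceq\tilde c_k$ whenever $2t<k$, so (IV.1) reduces to (IV.2). ∎

### A-B Proof of Theorem IV.1

**Part (i).** Fix $k\in\{2h-1,2h\}$ and consider the history
$$x=(s_{1:h},\ o_{1:h},\ u_{1:h-1},\ m_{1:\lfloor k/2\rfloor}).$$
The omitted useless actions affect neither the transitions nor, by Assumption III.2, anyone's information. So $x$ determines all information up to step $k$. By the chain rule and (IV.2), $\mathbb P^{\bar g}(x)=W(x)\Lambda_{\bar g}(x)$, where
$$W(x)=\mu_1(s_1)\prod_{t\le h}\mathbb O_t(o_t\mid s_t)\prod_{t<h}\mathbb T_t(s_{t+1}\mid s_t,u_t),$$
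$$\Lambda_{\bar g}(x)=\prod_{t\le k/2}\mathbb 1\big[m_t=\bar g_{2t-1}(c_{t^-},u_{1:t-1})\big]\prod_{t<h}\prod_{i\in U_t}\mathbb 1\big[a_{i,t}=\bar g_{i,2t}(\tau_{i,t^+},u_{1:t-1})\big].$$

Every variable appearing in $\Lambda_{\bar g}$ is determined by $\bar c_k$. Indeed, the $m_t$, $c_{t^-}$, and $u_t$ are recorded in it, and Lemma IV.2 covers the $\tau_{i,t^+}$. Hence $\Lambda_{\bar g}$ is constant on
$$X_c=\{x: W(x)>0,\ \bar c_k(x)=c\}.$$
If $c$ has positive probability under $\bar g$, this constant is $1$. Therefore
$$\mathbb P^{\bar g}(x\mid\bar c_k=c)=\frac{W(x)\,\mathbb 1[x\in X_c]}{\sum_{x'\in X_c}W(x')}.$$
The right side does not involve $\bar g$, and $(\bar s_k,\bar p_k)$ is a fixed function of $x$. This proves (i).

**Part (ii).** Given $\bar g$, extended arbitrarily to inputs that cannot occur, define recursively
$$\hat u_t=\big(\bar g_{i,2t}(\tau_{i,t^+},\hat u_{1:t-1})\big)_{i\in U_t},\qquad t<H.$$
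By Lemma IV.2, $\hat u_{1:h-1}$ is a function of $c_{h^-}$. Hence
$$g^m_{i,h}(c_{h^-})=\bar g_{i,2h-1}(c_{h^-},\hat u_{1:h-1}),\qquad g^a_{i,h}(\tau_{i,h^+})=\bar g_{i,2h}(\tau_{i,h^+},\hat u_{1:h-1})$$
defines a strategy of $\mathcal L$ that obeys Assumption III.1.

Run $g$ and $\bar g$ with the same initial state and noises. Suppose the runs agree before timestep $h$, and $\hat u_{1:h-1}=u_{1:h-1}$. Then they have the same $s_h$ and $o_h$. By (IV.2), they choose the same $m_h$ and then the same $a_h$, and $\hat u_h=u_h$ if $h<H$. By induction the runs coincide, so $J_{\mathcal L}(g)=J_{\mathcal D'_{\mathcal L}}(\bar g)$.

Conversely, every strategy of $\mathcal L$ is a member of $\bar{\mathcal G}$ that ignores the announcements, and has the same value there. The two optimal values are therefore equal, and (ii) follows. ∎

## B. Deferred Details of §V

*Proof of Corollary V.1.* Let $t<H$ and $i\in U_t$. As shown in §A-A, $(i,t)$ influences some $(j,t+1)$ with $j\ne i$. By sQC and Assumption II.2, $a_{i,t}\preceq c^0_{t+1}$. By (IV.2), $\bar c_{2h}$ and $c_h^0$ then determine each other. Now apply Theorem IV.1(i) at $k=2h$ to strategies that ignore the announcements. ∎

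## C. Conventions on Knowledge and Influence

The proofs do not depend on this appendix. Definition II.5 of [1] phrases knowledge and influence in words, so we record why the formalization in §II-B does not weaken the theorem.

**Knowledge.** One may read "knows" as literal inclusion of entries, in both Definition II.3 and (IV.1). The inclusion version of Assumption II.2 is then automatic, because an agent's private entries are her own. The argument of §A-A gives $\tau_{i,t^+}\subseteq c_{(t+1)^-}$ as well as $\tau_{i,t^+}\preceq c_{(t+1)^-}$, and the rest is unchanged.

**Influence is tested with the noises held fixed.** If it were tested only on the law of each single agent's information, the statement would be false. Take $n=3$, $H=2$, states in $\mathbb Z_5$, and $s_2=a_{1,1}$. Let $o_{i,h}=s_h+iv_h$, with $v_1,v_2$ independent and uniform. Agents keep only their own observations and share nothing.

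Any two observations determine the state, so Assumption III.3 holds. No action changes the law of any single agent's information, so QC would hold vacuously. Yet the common information is trivial even after Step B, and the law of $s_2$ depends on the strategy.

**Usefulness and influence range over the same states.** We let both range over all states, as Assumption III.5 of [1] does for usefulness. One may instead restrict both to the states reachable at the given time. The proof is unchanged, since histories of positive probability visit only such states.

Restricting only influence would make the statement false. Take $n=H=2$, binary states and actions, $s_1=0$, and $s_2=s_1a_{1,1}$. Each observation is the state, flipped independently with probability $1/3$. There is no baseline sharing, and agents keep their own observations. Agent 1 also keeps $a_{1,1}$, and this is the only private entry ever shared, at time $2$.

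The action $a_{1,1}$ is useful, but from the reachable state it influences only agent $(1,2)$, who remembers $o_{1,1}$. All the hypotheses would therefore hold. Given the shared value $a_{1,1}=0$, however, the event $o_{1,1}=0$ has probability $2/3$ under the strategy $a_{1,1}\equiv0$, and probability $1$ under $a_{1,1}=o_{1,1}$.
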